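\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{\bf On Forecast Errors in Non-Bayesian Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the social learning model of Jadbabaie, Sandroni, and Tahbaz-Salehi, where each agent averages her own Bayesian posterior with her neighbors' beliefs. Molavi and Jadbabaie proved that, with strong connectivity, positive self-reliances, and one prior that does not exclude the truth, every agent comes to reject every state that some agent can tell from the true one. We give a short proof of this theorem under the same hypotheses, allowing arbitrary correlation between the agents' signals. The main step is an inequality that bounds the variance of a likelihood under an agent's belief by her forecast errors in two consecutive periods. The proof uses no martingale convergence, no induction on the forecast horizon, and no revealing sequence of signals.
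\end{abstract}

\section{Introduction}

People often need to judge a question that their own experience cannot settle. A farmer trying a new crop sees only how it does on her own soil, and for the rest she depends on what other farmers have come to believe. One would like to know whether a simple way of combining experience with hearsay leads the whole community to the right answer.

In the model of Jadbabaie, Sandroni, and Tahbaz-Salehi \cite{JST}, each agent applies Bayes' rule to her latest private signal and averages the result with the beliefs of her neighbors. They show that forecasts of the next signal become correct. This does not immediately give learning, because a mixture of false states can predict exactly what the true state predicts. They close the gap with an extra assumption on the signals. Molavi and Jadbabaie \cite[Theorem 6]{MJ} prove that no such assumption is needed; see also the journal article \cite{JMST}.

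Their argument, the simplest earlier proof of the full theorem that we know, has three stages. The first is the convergence of one-step forecasts, imported from \cite{JST}, where it is proved by martingale methods. The second extends this to $k$-step forecasts by induction on $k$, using a convergence theorem for conditional expectations and the conditional Borel--Cantelli lemma. The third solves a likelihood maximization problem and uses rational approximation to construct a string of signals that is likelier under the truth than under any distinguishable state.

We replace the second and third stages with one inequality, Lemma \ref{lem:var}, proved by rearranging finite sums. The idea is that an agent who is unsure of the law of her signals will move her forecast in response to the next one. Her neighbors cannot offset this movement, since their reports precede the signal. Her forecast therefore cannot be accurate today and also be expected to be accurate tomorrow. For the first stage we use a known telescoping estimate, Lemma \ref{lem:sum}, which we prove in full. Beyond basic properties of expectation, we quote only Pinsker's inequality and the existence of a stationary distribution for a finite Markov chain.

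Several ingredients come from earlier work. The weighted sum of log-beliefs in Lemma \ref{lem:sum} is that of \cite{JST,JMST}. It is used together with relative entropy for related rules in \cite{ZS,BMS,MBS}, and for a single agent the lemma is essentially Solomonoff's bound on prediction errors \cite{Sol}. Lemma \ref{lem:var} can be viewed as a finite-time substitute for the case $k=2$ of \cite[Theorem 4]{MJ}, and it begins with the same manipulation of the update rule. The reason two periods are enough is a classical fact about exchangeable events: their covariance is the variance of the unknown success probability. The last step, which passes the conclusion from one agent to the others, is as in \cite{MJ}.

Later research has mostly changed the setting. Parasnis, Franceschetti, and Touri \cite{PFT} treat random networks, assuming strictly positive likelihoods. Rules that average the neighbors' updated posteriors are studied in \cite{ZS,MBS}. Rules that aggregate first and apply Bayes' rule afterwards are studied in \cite{MTJ} and, with signals independent across agents, in \cite{ORC}.

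\section{The Model}

There are $n$ agents and a finite set $\Theta$ of states, one of which, $\theta^*$, is true. Agent $i$ has a finite signal set $S_i$ and, for each state $\theta$, a probability distribution $\ell_i(\cdot\mid\theta)$ on $S_i$. We write $\ell_i^*=\ell_i(\cdot\mid\theta^*)$. Any of these distributions may have zeros. The states that no agent can tell from the truth form the set
\[
\bar\Theta=\{\theta\in\Theta:\ \ell_i(\cdot\mid\theta)=\ell_i^*\ \text{for every } i\}.
\]

In period $t\ge1$ agent $i$ sees a signal $\omega_{i,t}$ with law $\ell_i^*$. The profiles $\omega_t=(\omega_{1,t},\dots,\omega_{n,t})$ are independent and identically distributed over time, while the coordinates of one profile may depend on each other in any way. Let $\F_t=\sigma(\omega_1,\dots,\omega_t)$. All expectations and almost sure statements refer to this true law.

The belief of agent $i$ at time $t$ is a probability distribution $\mu_{i,t}$ on $\Theta$, and the priors $\mu_{i,0}$ are fixed. Her \emph{forecast} of her next signal is
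\[
m_{i,t}(s)=\sum_{\theta\in\Theta}\mu_{i,t}(\theta)\,\ell_i(s\mid\theta),\qquad s\in S_i.
\]
The network is described by a nonnegative matrix $A=(a_{ij})$ whose rows sum to one. Agent $j\ne i$ is a neighbor of $i$ when $a_{ij}>0$, and $a_{ii}$ is the \emph{self-reliance} of $i$. Beliefs evolve by
\begin{equation}\label{eq:update}
\mu_{i,t+1}(\theta)=a_{ii}\,\mu_{i,t}(\theta)\,
\frac{\ell_i(\omega_{i,t+1}\mid\theta)}{m_{i,t}(\omega_{i,t+1})}
+\sum_{j\ne i}a_{ij}\,\mu_{j,t}(\theta).
\end{equation}
If the denominator is zero, Bayes' rule is silent and we read the fraction as $1$. Nothing below depends on which posterior is assigned to such a signal.

For distributions $p,q$ on a finite set, we use the total variation distance
\[
\|p-q\|=\tfrac12\sum_x|p(x)-q(x)|=\sum_x\max\{p(x)-q(x),0\}.
\]
It satisfies $|p(s)-q(s)|\le\|p-q\|\le1$ for every $s$. Logarithms are natural.

\section{Asymptotic Learning}

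We will control an agent's belief in false states through the quality of her forecasts.

\begin{definition}
The forecast error of agent $i$ at time $t$ is $e_{i,t}=\|m_{i,t}-\ell_i^*\|$.
\end{definition}

Our hypotheses are those of \cite{MJ}.

\begin{assumption}\label{as}\mbox{}
\begin{itemize}
\item[(a)] The matrix $A$ is irreducible (strong connectivity).
\item[(b)] $a_{ii}>0$ for every $i$.
\item[(c)] $\mu_{j,0}(\theta^*)>0$ for at least one $j$.
\end{itemize}
\end{assumption}

By \eqref{eq:update}, $\mu_{i,t+1}(\theta)\ge a_{ij}\mu_{j,t}(\theta)$ whenever $j\neq i$. Under (a) we can iterate this along a shortest path. Thus for any agents $i,j$ there are a constant $c>0$ and an integer $0\le d<n$ such that
\begin{equation}\label{eq:path}
\mu_{i,t+d}(\theta)\ge c\,\mu_{j,t}(\theta)\qquad\text{for all } t \text{ and } \theta.
\end{equation}

The next example shows why one correct forecast says little about a belief, and why it helps to look one period further.

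\begin{example}\label{ex}
Agent $i$ observes a coin whose probability of heads is $1/4$, $1/2$, or $3/4$, and the true value is $1/2$. If her belief is uniform, her forecast is exactly right, although she gives probability $2/3$ to false states. However, her Bayesian posterior predicts heads with probability $7/12$ after heads and $5/12$ after tails. Whatever her neighbors currently believe, her two possible next forecasts differ by $a_{ii}/6$. So her expected error in the next period is at least $a_{ii}/12$.
\end{example}

We need two textbook results; see \cite[Section 1.5]{LP} for the first and \cite[Lemma 11.6.1]{CT} for the second.

\begin{theorem}\label{thm:stat}
If $A$ is an irreducible stochastic matrix, there are $v_1,\dots,v_n>0$ with $\sum_i v_ia_{ij}=v_j$ for every $j$.
\end{theorem}

\begin{theorem}[Pinsker's inequality]\label{thm:pinsker}
If $p,q$ are distributions on a finite set and $q$ is positive on the support of $p$, then
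\[
\sum_{x:\,p(x)>0}p(x)\log\frac{p(x)}{q(x)}\ge2\|p-q\|^2.
\]
\end{theorem}

The first lemma bounds the total squared forecast error.

\begin{lemma}\label{lem:sum}
Under Assumption \ref{as}, $\sum_t\E e_{i,t}^2<\infty$ for every $i$.
\end{lemma}

\begin{proof}
By (c) and \eqref{eq:path}, each agent gives positive probability to $\theta^*$ at some time before $n$. Almost surely she does so forever after, because $a_{ii}>0$ and $\ell_i^*(\omega_{i,t})>0$. Each $\mu_{i,t}$ takes only finitely many values. Hence, with $v$ from Theorem \ref{thm:stat}, the numbers
\[
U_t=-\sum_i v_i\,\E\log\mu_{i,t}(\theta^*),\qquad t\ge n,
\]
are finite and nonnegative. For $t\ge n$, concavity of the logarithm in \eqref{eq:update} gives
\[
\log\mu_{i,t+1}(\theta^*)\ge
a_{ii}\log\frac{\ell_i^*(\omega_{i,t+1})}{m_{i,t}(\omega_{i,t+1})}
+\sum_{j=1}^n a_{ij}\log\mu_{j,t}(\theta^*).
\]
Given $\F_t$, the first term on the right has mean at least $2a_{ii}e_{i,t}^2$, by Theorem \ref{thm:pinsker}. Take expectations, multiply by $v_i$, and sum over $i$ to obtain
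\[
2\sum_i v_ia_{ii}\,\E e_{i,t}^2\le U_t-U_{t+1}.
\]
The right side telescopes, so $\sum_{t\ge n}\E e_{i,t}^2\le U_n/(2v_ia_{ii})$.
\end{proof}

The second lemma is the general form of Example \ref{ex}. It does not require Assumption \ref{as}.

\begin{lemma}\label{lem:var}
For every agent $i$, time $t$, and signal $s\in S_i$,
\begin{equation}\label{eq:var}
a_{ii}\sum_{\theta\in\Theta}\mu_{i,t}(\theta)\big(\ell_i(s\mid\theta)-m_{i,t}(s)\big)^2
\le e_{i,t}+\E(e_{i,t+1}\mid\F_t).
\end{equation}
\end{lemma}

\begin{proof}
Fix the history up to time $t$, and omit the indices $i$ and $t$ from $\mu$, $\ell$, $m$, and $e$. By \eqref{eq:update}, the agent's next belief depends only on her own next signal $x\in S_i$. Let $m^x$ and $e^x$ be the resulting forecast and error. Multiplying \eqref{eq:update} by $m(x)\ell(s\mid\theta)$ and summing over $\theta$ yields
\begin{equation}\label{eq:next}
m(x)\big(m^x(s)-\ell^*(s)\big)
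=a_{ii}\sum_\theta\mu(\theta)\,\ell(s\mid\theta)\,\ell(x\mid\theta)+b\,m(x),
\end{equation}
where $b=\sum_{j\ne i}a_{ij}\sum_\theta\mu_{j,t}(\theta)\ell(s\mid\theta)-\ell^*(s)$ does not depend on $x$. (If $m(x)=0$, both sides are zero.)

The function $g(x)=1_{\{x=s\}}-m(s)$ satisfies
\[
|g|\le1,\qquad \sum_xg(x)m(x)=0,\qquad \sum_xg(x)\ell(x\mid\theta)=\ell(s\mid\theta)-m(s).
\]
So multiplying \eqref{eq:next} by $g(x)$ and summing over $x$ removes $b$ and leaves
\[
\sum_xg(x)m(x)\big(m^x(s)-\ell^*(s)\big)
=a_{ii}\sum_\theta\mu(\theta)\,\ell(s\mid\theta)\big(\ell(s\mid\theta)-m(s)\big).
\]
Since $m(s)$ is the mean of $\ell(s\mid\cdot)$ under $\mu$, the right side equals the left side of \eqref{eq:var}. Since $0\le e^x\le 1$, the left side is at most
\[
\sum_xm(x)e^x\le\|m-\ell^*\|+\sum_x\ell^*(x)e^x
=e_{i,t}+\E(e_{i,t+1}\mid\F_t).\qedhere
\]
\end{proof}

Together the two lemmas give the main theorem.

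\begin{theorem}[Molavi and Jadbabaie {\cite[Theorem 6]{MJ}}]\label{thm:main}
Under Assumption \ref{as}, almost surely $\mu_{j,t}(\theta)\to0$ as $t\to\infty$ for every agent $j$ and every $\theta\notin\bar\Theta$.
\end{theorem}

\begin{proof}
Given $\theta\notin\bar\Theta$, choose $i$ and $s$ with $\ell_i(s\mid\theta)\ne\ell_i^*(s)$, and let $R_t$ be the right side of \eqref{eq:var}. Jensen's inequality gives $\E R_t^2\le2\E e_{i,t}^2+2\E e_{i,t+1}^2$. By Lemma \ref{lem:sum}, $\sum_tR_t^2$ has finite expectation, so $R_t\to0$ almost surely. On that event,
\[
|m_{i,t}(s)-\ell_i^*(s)|\le R_t\to0
\quad\text{and}\quad
a_{ii}\,\mu_{i,t}(\theta)\big(\ell_i(s\mid\theta)-m_{i,t}(s)\big)^2\le R_t\to0,
\]
the latter by Lemma \ref{lem:var}. The squared factor has a positive limit, so $\mu_{i,t}(\theta)\to0$. By \eqref{eq:path}, $\mu_{j,t}(\theta)\to0$ for every $j$.
\end{proof}

Learning of the true state follows at once. So does the correctness of $k$-step forecasts, which in \cite{MJ} is a step toward the theorem.

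\begin{corollary}
Under Assumption \ref{as}, the following hold almost surely for every agent $i$.
\begin{itemize}
\item[(i)] If $\bar\Theta=\{\theta^*\}$, then $\mu_{i,t}(\theta^*)\to1$.
\item[(ii)] Uniformly in $k$ and in $s_1,\dots,s_k\in S_i$,
\[
\sum_\theta\mu_{i,t}(\theta)\prod_{r=1}^k\ell_i(s_r\mid\theta)\to\prod_{r=1}^k\ell_i^*(s_r).
\]
\end{itemize}
\end{corollary}

\begin{proof}
In each case the distance to the limit is at most $\sum_{\theta\notin\bar\Theta}\mu_{i,t}(\theta)$.
\end{proof}

\section{Conclusion and Future Direction}

The learning theorem follows from two estimates. Squared forecast errors have a finite expected sum, and the errors of two consecutive periods bound an agent's uncertainty about the law of her signals. Both estimates use only the marginal law of each new signal, which is why correlation across agents needs no separate treatment.

Lemma \ref{lem:var} does rely on the neighbors' reports being one period old, and so does the theorem. Suppose instead that two agents each adopt the plain average of their two new posteriors. Give both the coin and the uniform prior of Example \ref{ex}, and let their coins always land on opposite sides under the true state. The posteriors $(1/6,1/3,1/2)$ and $(1/2,1/3,1/6)$ then average back to the uniform belief, and nothing is ever learned. It would be interesting to characterize the joint signal laws for which an inequality like \eqref{eq:var} survives this change of timing.

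\end{document}
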